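# Recovering the Periodic Coefficients of a Fractional Autoregressive Process from Its Cycle Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the $T$ seasonal coefficients of a periodic fractional autoregressive process (PFAR) can be recovered when only the total of each cycle is recorded. With white noise, the law of the totals depends on three numbers, whatever the period. With fractional Gaussian noise of index $H\neq\frac12$, we prove that this law determines all $T$ coefficients, the noise scale and $H$, outside a proper algebraic set. The cost of recovery is superexponential. Every estimator needs $T^{4T}e^{-O(T)}$ cycles, and $T^{8T}e^{O(T)}$ cycles suffice for coefficients in a fixed neighbourhood of a positive constant. On such a neighbourhood, the longest period recoverable from $n$ totals is therefore of order $\log n/\log\log n$. For typical coefficients, the eigenvalue of rank $xT$ of the Fisher information is $T^{-(4x+o(1))T}$, for every $0<x<1$. Finally, when $H<\frac12$ and the coefficients are not all equal, the GPH estimator computed from the totals converges to $\frac12$.

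## 1 Introduction

Rainfall, river flow and evapotranspiration evolve season by season, but their longest records often contain one figure per year. Such records are the classical source of evidence for long memory. It is natural to ask whether they also retain the seasonal dynamics, although no individual season is ever observed.

Cai and Shang [1] introduced the PFAR(1) model

$$X_t=\phi(t)X_{t-1}+\sigma\epsilon^H_t,\qquad \phi(t+T)=\phi(t),\tag{1}$$

with $\sigma=1$, where $\epsilon^H$ is fractional Gaussian noise (fGn). To obtain a stationary series, they form the cycle totals

$$Z_n=\sum_{u=1}^TX_{nT+u}.$$

They estimate $H$ from $Z$ by the GPH method. They then update all the parameters by a One-Step procedure that inverts the Fisher information of $Z$. This presupposes that the totals carry information about each seasonal coefficient, a question that [1] does not examine.

This paper makes three contributions. First, for every period and every $H\ne\frac12$, the totals are shown to identify generic coefficients globally, with invertible Fisher information (Theorem 3.5). Second, the number of cycles required is shown to be $T^{\Theta(T)}$, by a minimax lower bound and an explicit estimator (Theorem 4.5). Third, the decay of the information spectrum is found with its exact constant (Theorem 4.6). Along the way we correct the spectral density of $Z$ given in [1], and the claim that the GPH estimator is consistent for $H<\frac12$.

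For white noise, Vecchia, Obeysekera, Salas and Boes [2] proved that the totals of a periodic AR(1) process are ARMA(1,1). Almost all seasonal information is then lost. Identification of aggregated autoregressions with constant coefficients was studied by Palm and Nijman [3], and recently for general orders by Mlikota [4]. Hassler [5] showed that the usual assumptions of semiparametric memory estimation survive summation of a stationary series, but need not survive skip sampling.

The closest results are those of Tsai and Chan [6] and Tsai [7]. They proved that a discretely sampled continuous-time fractional ARMA process is identifiable when $H\ne\frac12$, by reading the filter from the singular part of the spectrum at zero. Our Lemma 3.2 uses their idea. That argument recovers only the modulus of the filter, and [7] fixes the phase by assuming that the filter has minimum phase. This assumption is unavailable here, since the filter of the totals can have zeros inside, on or outside the unit circle. We show that periodicity itself fixes the phase. To our knowledge, the dependence of the sample size on the order of the filter has not been determined before.

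Two further ideas are borrowed. The description of spectral factors by flipping zeros is classical in phase retrieval [8]. The use of the Borsuk–Ulam theorem for lower bounds comes from approximation theory [9].

Section 2 fixes notation and computes the spectral density of the totals. Section 3 treats identification and estimation for a fixed period. Section 4 treats long periods, and Section 5 concludes. The proofs are collected in the Appendices.

## 2 Preliminaries

### 2.1 The Noise, Notations and Assumptions

The autocovariance and spectral density of fGn are

$$\rho(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big),\qquad f_\epsilon(x)=C_H(1-\cos x)\sum_{j\in\mathbb Z}|x+2\pi j|^{-2H-1},$$

where $C_H=\Gamma(2H+1)\sin(\pi H)/\pi$. In particular, $f_\epsilon(x)\asymp|x|^{1-2H}$ on $[-\pi,\pi]$.

The period $T\ge2$ is known, $X$ is the causal solution of (1) on $\mathbb Z$, and $\theta=(\phi,\sigma,H)$ with $\phi=(\phi(1),\dots,\phi(T))$. The first assumption below is always in force. The second is used for bounds that are uniform in $T$.

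$\mathcal A_0$: $\|\phi\|_\infty<1$, $\sigma>0$ and $0<H<1$.

$\mathcal A_1$: $\|\phi\|_\infty\le a$, $\sigma\in[\frac12,2]$ and $H\in\mathcal H$. Here $0<a<1$, and $\mathcal H$ is a compact subset of $(0,1)\setminus\{\frac12\}$.

**Notation.** The constants $K$ and $T_0$ may change from line to line. They depend only on $a$, $\mathcal H$ and the level $\phi_0$ of Section 4, unless stated otherwise. A prime refers to a second parameter value, and a dot denotes a directional derivative in the parameter. We write $Q(\phi^0,\delta)=\{\phi:\|\phi-\phi^0\|_\infty\le\delta\}$.

A *symmetric series* is a real Laurent series $S(z)=\sum_kS_kz^k$ with $S_k=S_{-k}$ and exponentially decaying coefficients. Its degree is $\sup\{k:S_k\neq0\}$, and $\|S\|_1=\sum_k|S_k|$. Put

$$y=z-2+z^{-1},\qquad Y=z^T-2+z^{-T}.$$

The expansion of the Chebyshev polynomials at $1$ gives $S=\sum_{j\ge0}c_j(S)y^j$ near $z=1$, where

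$$c_j(S)=\sum_{k\in\mathbb Z}S_k\,p_j(k),\qquad p_j(k)=\frac1{(2j)!}\prod_{i=0}^{j-1}(k^2-i^2).\tag{2}$$

For integers $k$ we have $0\le p_j(k)\le k^{2j}/(2j)!$, and $p_j(j)=\frac12$ for $j\geq1$. Hence $c_j(S)\ge S_j$ when all $S_k\ge0$. If $S$ has degree $m$, then $c_j(S)=0$ for $j>m$ and

$$\|S\|_1\le\sum_{j\le m}4^j|c_j(S)|.\tag{3}$$

We also use the submultiplicative norm $\|S\|_*=\sum_j|c_j(S)|T^{-2j}$ on power series in $y$.

### 2.2 The Totals as a Filter of the Noise

Number the seasons backwards by $\psi_k=\phi(1-k)$, and let $C=\psi_1\cdots\psi_T$. Solving (1) and summing over a cycle gives

$$Z_n=\sigma\sum_{k\ge0}h_k\,\epsilon^H_{(n+1)T-k},\qquad h_0=1,\quad h_k=\psi_kh_{k-1}+\mathbf 1_{\{k<T\}}.\tag{4}$$

Thus $h_{k+T}=Ch_k$ for $k\ge T-1$, and

$$h(z):=\sum_kh_kz^k=\frac{P(z)}{1-Cz^T},\qquad P(z)=\sum_{j=0}^{T-1}\ \sum_{k=j}^{j+T-1}\psi_{j+1}\cdots\psi_k\,z^k.\tag{5}$$

Define the symmetric series

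$$r=\sigma^2h(z)h(1/z),\qquad E=(1-Cz^T)(1-Cz^{-T}),\qquad R=Er=\sigma^2P(z)P(1/z).$$

The degree of $R$ is at most $2T-2$. For $k\ge T-1$, equation (4) gives

$$r_k=\sigma^2h_kw_k,\qquad w_k:=\sum_{j\ge0}h_j\,\psi_{k+1}\cdots\psi_{k+j},\qquad r_{k+T}=Cr_k.\tag{6}$$

Under $\mathcal A_1$ we have $|h_k|\le a^{(k-T+1)_+}/(1-a)$. The $\ell^1$ norms of $h$, $r$ and $R$, and their Lipschitz constants in $(\phi,\sigma)$, are then at most $T^K$.

### 2.3 Covariance and Spectral Density of the Totals

For a symmetric series $S$, set $x_j=(\lambda+2\pi j)/T$ and

$$\Gamma_S(l)=\sum_kS_k\,\rho(lT+k),\qquad F_S(\lambda)=\frac1T\sum_{j=0}^{T-1}S(e^{ix_j})f_\epsilon(x_j).$$

A change of variable shows that $\Gamma_S(l)=\int_{-\pi}^\pi e^{il\lambda}F_S(\lambda)\,d\lambda$. Multiplying $S$ by $g(z^T)$ multiplies $F_S$ by $g(e^{i\lambda})$. By (4), the totals have autocovariance $\gamma=\Gamma_r$ and spectral density

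$$f(\lambda)=F_r(\lambda)=|1-Ce^{i\lambda}|^{-2}F_R(\lambda).\tag{7}$$

Their Fisher information is

$$\mathcal I(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\nabla_\theta\log f\,(\nabla_\theta\log f)^\top d\lambda .$$

**Remark 1.** The density in [1, Proposition 3.3] omits the sum over aliases. For $\phi=0$ and $H=\frac12$ it is proportional to $|1+e^{-i\lambda}|^2$, although the totals are then white noise.

**Lemma 2.1.** *We have $h(1)\ge T/2$, and $f(\lambda)>0$ for $0<|\lambda|\le\pi$. If $H<\frac12$, then $f$ is continuous, and $f(0)=0$ if and only if $\phi$ is constant. Under $\mathcal A_1$, for $0<|\lambda|\le\pi$,*

$$f(\lambda)\ge T^{-K}|\lambda|^{1-2H},\qquad |F_S(\lambda)|\le T^K\|S\|_1\max(1,|\lambda|^{1-2H}).\tag{8}$$

We also need an expansion in the lag. Let $S$ have degree less than $pT$ for an integer $p$, and put $D=yS$. Then $\Gamma_S(l)=\frac12\sum_kD_k|lT+k|^{2H}$ and $\sum_kD_k=0$. For $l\ge p$, the binomial series gives

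$$\Gamma_S(l)=\tfrac12(lT)^{2H}G_S(l^{-2}),\qquad G_S(t)=\sum_{j\ge1}\binom{2H}{2j}m_jt^j,\qquad m_j=\sum_kD_k\Big(\frac kT\Big)^{2j}.\tag{9}$$

Here $|m_j|\le p^{2j}\|D\|_1$ and $\sum_{j\ge2}|\binom{2H}j|=|2H-1|\le1$. Under $\mathcal A_1$ we also have $|\binom{2H}{2j}|\ge j^{-3}/K$.

## 3 Identification of PFAR(1) Models from the Totals

### 3.1 The GPH Estimator

Let $I_n$ be the periodogram of $Z_1,\dots,Z_n$, and put $\lambda_j=2\pi j/n$ and $\xi_j=\log(2\sin(\lambda_j/2))$. The estimator used in [1] is

$$\hat H_n=\frac12-\frac{\sum_{j=1}^m(\xi_j-\bar\xi)\log I_n(\lambda_j)}{2\sum_{j=1}^m(\xi_j-\bar\xi)^2}.$$

**Proposition 3.1.** *Suppose that $H<\frac12$ and $\phi$ is not constant. If $m\to\infty$ and $m/n\to0$, then $\hat H_n\to\frac12$ in $L^2$.*

**Remark 2.** Theorem 3.8 of [1] therefore fails for every antipersistent model with nonconstant coefficients. The totals nevertheless determine $H$, as the next lemma shows.

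### 3.2 Identification and Asymptotic Results

The argument has three steps. The first recovers $r$ from the law of the totals. The second selects the correct spectral factor of $r$. The third shows that the parametrization is nondegenerate.

**Lemma 3.2.** *Let $H\ne\frac12$. If $f_{\theta'}=f_\theta$, then $H'=H$ and $r'=r$. If $\dot f=0$, then $\dot H=0$ and $\dot r=0$.*

**Lemma 3.3.** *Outside the zero set of a nonzero polynomial in $\phi$, the equality $r'=r$ implies $(\phi',\sigma')=(\phi,\sigma)$.*

For $\sigma=1$ and a direction $v=(v_0,\dots,v_T)=(\dot\sigma,\dot\psi_1,\dots,\dot\psi_T)$, put

$$S_v=E^2\dot r=E\dot R-\dot ER.$$

This series has degree at most $3T-2$. Define the square matrix $M(\phi)$ by $M(\phi)v=(c_j(S_v))_{0\le j\le T}$.

**Lemma 3.4.** *The entries of $M$ are polynomials in $\phi$ with integer coefficients, of degree at most four in each variable. There is a point $\phi^*\in[0,a]^T$ at which $M$ is invertible and $\|M(\phi^*)^{-1}\|\le K^T$.*

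**Theorem 3.5.** *For every $T\ge2$ there is a nonzero polynomial $\Pi_T$ with the following properties.*

*(i) If $H\ne\frac12$ and $\Pi_T(\phi)\ne0$, then no other parameter satisfying $\mathcal A_0$ gives the totals the same law, and $\mathcal I(\theta)$ is positive definite.*

*(ii) Let $\theta$ be interior to a closed ball of parameters as in (i). Then the model $Z_1,\dots,Z_n$ is locally asymptotically normal at $\theta$, and the maximum likelihood estimator over the ball satisfies*

$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\mathcal I(\theta)^{-1}).$$

*By contrast, let $H=\frac12$ and $T\ge3$. Then almost every $(\phi,\sigma)$ lies on a manifold of dimension at least $T-2$ along which the law of the totals is constant.*

**Remark 3.** The last assertion is a consequence of [2]. An exceptional set is needed in (i). For $T=2$ and $\phi(1)=0$, the values $(\phi(2),\sigma)=(\frac12,1)$ and $(-\frac13,\frac32)$ give the same $r$, and hence the same law for every $H$.

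## 4 Estimation of PFAR(1) Models with a Long Period

Assumption $\mathcal A_1$ holds throughout this section.

### 4.1 Stability Bounds and Construction of the Estimator

The first lemma says that $N+3$ linear measurements of $S$ determine $F_S$ up to an error of order $4^N/(N!)^2$. The second is a converse.

**Lemma 4.1.** *For every $N\ge2$, the space of symmetric series of degree less than $2T$ has a subspace $\mathcal P_N$ of codimension at most $N+3$, depending only on $N$, $T$ and $H$, such that*

$$|F_S(\lambda)|\le T^K\frac{4^N}{(N!)^2}\,\|S\|_1\,|\lambda|\qquad(S\in\mathcal P_N).$$

**Lemma 4.2.** *If $T\ge T_0$ and $S$ has degree less than $3T$, then*

$$\|S\|_*\le K^T\max_{5T\le l\le10T}|\Gamma_{YS}(l)|.$$

Now fix a level $\phi_0\in(0,1)$, take $a=(1+\phi_0)/2$, and set

$$\Theta_\delta=Q(\phi_0\mathbf 1,\delta)\times[\tfrac12,2]\times\mathcal H.$$

**Lemma 4.3.** *There is $\delta_0>0$, depending on $\phi_0$ but not on $T$, such that on $\Theta_{\delta_0}$*

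$$\|(\phi,\sigma)-(\phi',\sigma')\|_\infty\le K^T\|r-r'\|_1.$$

The differences $V_i=Z_i-Z_{i-1}$ have autocovariance $\gamma^V_\theta=-\Gamma_{Yr}$.

**Lemma 4.4.** *For $T\ge T_0$ there is an integer $L\le T^K$ such that, for all $\theta,\theta'\in\Theta_{\delta_0}$,*

$$\|\theta-\theta'\|_\infty\le K^TT^{4T}\max_{0\le l\le L}|\gamma^V_\theta(l)-\gamma^V_{\theta'}(l)|.$$

For $\delta\le\delta_0$ and $n\ge2L+2$, let $\tilde\theta_n$ be a measurable minimizer over $\Theta_\delta$ of

$$\max_{0\le l\le L}|\hat\gamma(l)-\gamma^V_\theta(l)|,\qquad\hat\gamma(l)=\frac1{n-1-l}\sum_{i=2}^{n-l}V_iV_{i+l}.$$

For smaller $n$, let $\tilde\theta_n$ be any point of $\Theta_\delta$.

### 4.2 Minimax Risk and the Information Spectrum

**Theorem 4.5.** *Let $T\ge T_0$ and $n\ge1$.*

*(i) Let $Q=Q(\phi^0,\delta)$ be any cube contained in $[-a,a]^T$. Even when $\sigma$ and $H$ are known, every estimator based on $Z_1,\dots,Z_n$ satisfies*

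$$\sup_{\phi\in Q}\mathbb E\|\hat\phi-\phi\|_\infty^2\ge\frac38\min\Big(\delta^2,\ \frac{K^{-T}T^{4T}}n\Big).$$

*(ii) For $0<\delta\le\delta_0$, with $\sigma$ and $H$ unknown,*

$$\sup_{\theta\in\Theta_\delta}\mathbb E\|\tilde\theta_n-\theta\|_\infty^2\le\frac{K^TT^{8T}}n.$$

*Consequently, fix $\delta\le\delta_0$ and $\varepsilon>0$, and let $T=T_n\to\infty$. Uniformly consistent estimation on $\Theta_\delta$ is*

$$\text{possible if }\ T\le\Big(\frac18-\varepsilon\Big)\frac{\log n}{\log\log n},\qquad\text{impossible if }\ T\ge\Big(\frac14+\varepsilon\Big)\frac{\log n}{\log\log n}.$$

For the Fisher information, the constant $4$ is exact. Take $\sigma=1$, and let $\mu_1\ge\dots\ge\mu_{T+1}$ be the eigenvalues of the $(\phi,\sigma)$ block $\mathcal J$ of $\mathcal I(\theta)$.

**Theorem 4.6.** *Let $T\ge T_0$.*

*(i) For every $\phi\in[-a,a]^T$ and every $k$,*

$$\mu_k\le T^K\frac{16^k}{(k!)^4}\le K^TT^{-4k}.$$

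*(ii) At $\phi^*$ we have $\mu_k\ge K^{-T}T^{-4k}$ for every $k$. Hence $\sup_{\phi\in[-a,a]^T}\mu_{T+1}=T^{-4T}e^{O(T)}$.*

*(iii) Let $\phi$ be uniformly distributed on a cube of fixed radius $\delta$ contained in $[-a,a]^T$. Then, with $K$ depending also on $\delta$,*

$$\frac1T\sum_{k=1}^{T+1}\mathbb E\,\big|\log\mu_k+4k\log T\big|\le KT.$$

*In particular, for every $0<x<1$,*

$$\frac{\log\mu_{\lceil xT\rceil}}{T\log T}\xrightarrow[T\to\infty]{\mathbb P}-4x.$$

**Remark 4.** The eigenvalues of $\mathcal J$ interlace those of $\mathcal I$, so the last limit also holds for $\mathcal I$. Moreover, whenever $\mathcal I(\theta)^{-1}$ exists, it has an eigenvalue of at least $K^{-T}T^{4T}$. This matrix is the covariance targeted by a One-Step procedure based on the totals. These bounds do not constrain estimators that use the individual seasons, such as the generalized least squares estimator of [1].

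## 5 Conclusions

Summing a periodic AR(1) process over each cycle leaves three numbers when the noise is white. When the noise is fractional, it generically leaves the whole parameter. The seasonal information is spread over factorially small scales, so that $n$ totals can resolve a period of order $\log n/\log\log n$ and no more.

Three points are not settled here. The exponent of the minimax risk is located between $4$ and $8$, but not determined. The upper bound of Theorem 4.5 is proved only on cubes around a positive constant. Theorem 4.6(iii) does not give the exact size of the smallest $o(T)$ eigenvalues at a typical point.

# Appendices

Appendix 1 concerns the spectral density and the GPH estimator. Appendix 2 proves the identification results, and Appendix 3 the results for long periods.

## Appendix 1. Proofs for the Spectral Density and the GPH Estimator

### A.1. Proof of Lemma 2.1

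For $0\le u<T$, put $W_u(\lambda)=\sum_{l\ge0}h_{lT+u}e^{il\lambda}$. By (4),

$$W_0=1+\psi_Te^{i\lambda}W_{T-1},\qquad W_u=1+\psi_uW_{u-1}\quad(1\le u<T).\tag{10}$$

At $\lambda=0$ this gives $\sum_u(W_u-1)^2\le\sum_uW_u^2$. Hence $h(1)=\sum_uW_u(0)\ge T/2$.

We have $h(e^{ix_j})=\sum_ue^{iux_j}W_u(\lambda)$, and (10) gives $|W_0|+|W_1|\ge1$. By the discrete Parseval identity,

$$\frac1T\sum_j|h(e^{ix_j})|^2=\sum_u|W_u|^2\ge\frac12,\qquad\text{so}\qquad f(\lambda)\ge\frac{\sigma^2}2\min_jf_\epsilon(x_j).\tag{11}$$

Each $x_j$ is at distance at least $|\lambda|/T$ from $2\pi\mathbb Z$. This proves positivity, the second bound in (8), and the first bound when $H<\frac12$.

Let $H>\frac12$. Since $\sum_kk|h_k|\le KT^2$, there is a constant $c>0$ such that $|h(e^{i\lambda/T})|\ge T/4$ for $|\lambda|\le c$. On this range, the term $j=0$ of $F_r$ gives the first bound in (8). For $|\lambda|>c$, use (11).

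Finally, let $H<\frac12$. Then $f_\epsilon$ is continuous and vanishes only on $2\pi\mathbb Z$. So $f$ is continuous, and $f(0)=0$ exactly when $h$ vanishes at every $T$-th root of unity other than $1$. Equivalently, $W_u(0)$ has a common value $W$, necessarily at least $\frac12$. In that case (10) gives $\psi_u=1-1/W$ for all $u$. Conversely, a constant $\psi$ gives $W_u(0)=1/(1-\psi_1)$. ∎

### A.2. Proof of Proposition 3.1

The autocovariance $\gamma$ is absolutely summable, because $\rho$ and $r$ are. Lemma 2.1 gives $f(0)>0$.

For an absolutely summable autocovariance, write the covariance matrix of the sample in the real orthonormal Fourier basis. It differs from the diagonal matrix with entries $2\pi f(\lambda_j)$ by entries tending uniformly to zero [10, Proposition 4.5.2]. Hence, uniformly in $1\le j<k\le m$, the four sine and cosine coefficients at $\lambda_j$ and $\lambda_k$ are centered Gaussian with covariance $2\pi f(0)I_4+o(1)$.

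The first two joint moments of $\log I_n(\lambda_j)$ and $\log I_n(\lambda_k)$ are continuous in this covariance, by dominated convergence. So, uniformly in $j\neq k$, the means tend to a common constant, the variances are bounded, and the covariances tend to zero.

Write $\hat H_n-\frac12=\sum_jb_j\log I_n(\lambda_j)$. Since $\sum_j(\xi_j-\bar\xi)^2\sim m$, we have $\sum b_j=0$, $\sum b_j^2=O(1/m)$ and $\sum|b_j|=O(1)$. The mean and the variance of $\hat H_n-\frac12$ therefore tend to zero. ∎

## Appendix 2. Proofs of the Identification Results

### B.1. Proof of Lemma 3.2

For $0<\lambda<\pi$,

$$F_S(\lambda)=C_HT^{2H}\sum_{j\in\mathbb Z}(1-\cos x_j)\,S(e^{ix_j})\,|\lambda+2\pi j|^{-2H-1}.$$

Since $S$ is analytic near the unit circle, the terms $j\ne0$ sum to a function analytic at $\lambda=0$. The term $j=0$ is $\lambda^{1-2H}A_S(\lambda)$, where

$$A_S(\lambda)=C_HT^{2H}\lambda^{-2}\big(1-\cos(\lambda/T)\big)S(e^{i\lambda/T})$$

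is analytic at $0$. By Lemma 2.1, $A_r(0)>0$.

Thus $f$ has a convergent expansion in real powers of $\lambda$, and such an expansion is unique. If $H\ne\frac12$, its smallest noninteger exponent is $1-2H$. If $H=\frac12$, it has no noninteger exponent. Hence $f_{\theta'}=f_\theta$ forces $H'=H$. Comparing the terms with noninteger exponents gives $A_{r'}=A_r$, and analytic continuation gives $r'=r$.

In $\dot f$, the only logarithmic terms are those of $-2\dot H\lambda^{1-2H}A_r(\lambda)\log\lambda$. So $\dot f=0$ forces $\dot H=0$. Then $F_{\dot r}=0$, and the same comparison gives $\dot r=0$. ∎

### B.2. Proof of Lemma 3.3

Put $d=T-1$. By (4) and (5), $P_d=1+\psi_dP_{d-1}$ and $P_{2d}=\psi_T\psi_1\cdots\psi_{d-1}$. Every PFAR(1) filter therefore satisfies

$$P_{2d}(P_d-1)=C\,P_{d-1}.\tag{12}$$

We show that, generically, this identity holds for only one spectral factor.

**(1) Reduction to flipped zeros.** The function $(1-C^2)r_{T-1}/\sigma^2$ is a polynomial in $\psi$, and it equals $1$ at $\psi=0$. Assume that it and $C$ are nonzero, and let $r'=r$. By (6), $C'=r_{2T-1}/r_{T-1}=C$. So $R'=R$, and both $P$ and $P'$ have degree $2d$ and constant term $1$.

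Write $P=\prod_{i=1}^{2d}(1+\beta_iz)$. The equality $R'=R$ determines the multiset $\{\beta_i+1/\beta_i\}$. Hence, for some $I\subset\{1,\dots,2d\}$, the polynomial $P'$ equals

$$P^I=\prod_{i\notin I}(1+\beta_iz)\prod_{i\in I}(1+z/\beta_i).$$

By (12) applied to $P'$, the quantity

$$\Delta_I=P^I_{2d}(P^I_d-1)-C\,P^I_{d-1}$$

vanishes for this $I$.

The product $\Delta=\prod_{I\ne\emptyset}\Delta_I$ is a symmetric Laurent polynomial in the $\beta_i$, with coefficients polynomial in $C$. It is therefore a polynomial in $\psi$ divided by a power of $P_{2d}$.

If $\Delta\ne0$, then $I=\emptyset$, so $h'=h$ and $\sigma'=\sigma$. By (6) and our assumptions, $h_k\ne0$ for all $k\ge T-1$. The ratios $h_k/h_{k-1}$ for $T\le k<2T$ then give $\psi'=\psi$.

**(2) $\Delta$ is not identically zero.** This is an algebraic assertion, so we may use values of $\psi$ outside $(-1,1)^T$. Let $A=(1+2z)^d$. Take $\psi_k=(A_k-1)/A_{k-1}>0$ for $1\le k\le d$, and $\psi_T=\tau^d$ with $\tau\downarrow0$. Then $C\asymp\tau^d$, and

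$$P=A+\tau^dz^TB,$$

where $B$ is a fixed polynomial of degree exactly $d-1$.

The $\beta_i$ are the roots of $\sum_k(-1)^kP_k\beta^{2d-k}$. So $d$ of them tend to $2$, and $d$ tend to $0$. The small ones satisfy $\beta^d(A_d+o(1))=\pm\tau^d(B_{d-1}+o(1))$, and hence $|\beta|\asymp\tau$.

Suppose that $I$ contains $s$ small roots and $m$ of the others. Put $\tilde A=(1+2z)^{d-m}(1+z/2)^m$, which has positive coefficients. Coefficientwise,

$$P^I=\kappa\,\big(z^s\tilde A+o(1)\big)\quad\text{with }|\kappa|\asymp\tau^{-s},\qquad\text{and}\qquad|P^I_{2d}|\asymp\tau^{d-2s}.$$

If $s\ge1$, then $|P^I_d-1|\asymp\tau^{-s}$, because $\tilde A_{d-s}>0$. The first term of $\Delta_I$ has exact order $\tau^{d-3s}$, and the second is $O(\tau^{d-s})$. So $\Delta_I\ne0$ for small $\tau$.

If $s=0$, then $m\ge1$ and $P^I\to\tilde A$. Since $C=P_{2d}\psi_d$,

$$\frac{\Delta_I}{P_{2d}}\longrightarrow\frac{\tilde A_{d-1}}{A_d}(\chi_m-\chi_0),\qquad\chi_m=\frac{\tilde A_d(\tilde A_d-1)}{\tilde A_{d-1}}=\frac{2(2^{d-2m}-1)}{d+3m}.$$

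We have $\chi_m<\chi_0$, so again $\Delta_I\ne0$ for small $\tau$. ∎

### B.3. Proof of Lemma 3.4

Both $P$ and $C$ have integer coefficients and degree at most one in each $\psi_u$. Also $z^k+z^{-k}\in\mathbb Z[y]$. This proves the first assertion.

Let $q=1+a/T$, and define $\phi^*$ by

$$\psi_T=0,\qquad\psi_k=(q^k-1)/q^{k-1}\quad(1\le k<T).$$

Then $0<\psi_k\le k(q-1)<a$ for $k<T$. At this point $E=1$ and $h=\sum_{k<T}q^kz^k$. All zeros of $h$ lie in $|z|<1$, and $a/3\le|h|\le eT$ on the unit circle.

By (4), the derivative of $\sigma h$ in the direction $v$ is $b+v_T\ell$, where

$$\ell=q^{T-1}z^T\sum_{k<T}\psi_1\cdots\psi_k\,z^k,$$

and $b$ is the polynomial of degree less than $T$ given by

$$b_0=v_0,\qquad b_k=v_0+\psi_kb_{k-1}+q^{k-1}v_k.\tag{13}$$

Write $S^g=g(z)h(1/z)+h(z)g(1/z)$. Then $S_v=S^b+v_TS^\ell$.

The series $S^b$ has degree less than $T$. The series $S^\ell$ has nonnegative coefficients, so $c_T(S^\ell)\ge S^\ell_T\ge1$. Hence $|v_T|\le|c_T(S_v)|\le|Mv|$. By (2), $c_j(S^\ell)\le K^T$ for all $j$. Then (3) gives $\|S^b\|_1\le K^T|Mv|$.

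On the unit circle, $2\operatorname{Re}(b/h)=S^b/|h|^2$. The function $b/h$ has real coefficients and is holomorphic on $|z|\ge1$, including at infinity. By Parseval's identity, its $L^2$ norm on the circle is at most twice that of its real part. So $\|b\|_2\le K^T|Mv|$, and (13) gives $|v|\le K^T|Mv|$. ∎

### B.4. Proof of Theorem 3.5

Let $\Pi_T$ be the product of $\phi(1)-\phi(2)$, $\det M$ and the polynomial of Lemma 3.3. It is nonzero by Lemma 3.4.

**(1) Part (i).** Identifiability follows from Lemmas 3.2 and 3.3. A null vector of $\mathcal I$ has $\dot f=0$, so $\dot H=0$ and $\dot r=0$. Then $M(\phi)v=0$ for $v=(\dot\sigma/\sigma,\dot\psi)$, and hence $v=0$.

**(2) Part (ii).** We use [11, Theorem 3.4] and [12, Theorem 1]. They give local asymptotic normality and the stated limit, at interior points of a compact parameter set, for a centered stationary Gaussian model under the following conditions. The model is identifiable, $\mathcal I$ is invertible, and $f$ is smooth in $(\theta,\lambda)$ for $\lambda\neq0$. Moreover, there is a continuous $\alpha(\theta)\in(-1,1)$ such that, for every $\iota>0$ and $0\le j\le3$, uniformly in $\theta$,

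$$1/f=O(|\lambda|^{\alpha-\iota}),\qquad\partial_\theta^jf=O(|\lambda|^{-\alpha-\iota}),\qquad\partial_\lambda\partial_\theta^jf=O(|\lambda|^{-\alpha-1-\iota}).$$

Take $\alpha=\max(2H-1,0)$. The first bound follows from Lemma 2.1 and compactness, since no $\phi$ in the ball is constant. The other two follow from the decomposition in B.1, because each derivative in $H$ adds at most one logarithm. These bounds also show that $\mathcal I$ is finite.

**(3) White noise.** If $H=\frac12$, then $\gamma(l)=r_{lT}$. By (6), $\gamma(l)=C^{l-1}\gamma(1)$ for $l\ge1$. So the law depends only on the analytic map $(\phi,\sigma)\mapsto(\gamma(0),\gamma(1),C)$. This map attains its maximal rank, which is at most three, on an open set of full measure. The constant rank theorem completes the proof. ∎

## Appendix 3. Proofs of the Results for Long Periods

### C.1. Proof of Lemma 4.1

First impose the $N+2$ linear conditions

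$$S(1)=0,\qquad\Gamma_S(0)=\dots=\Gamma_S(N)=0.$$

Apply (9) with $p=2$. The function $s\mapsto G_S(s/4)$ is holomorphic in the unit disc and bounded by $4\|S\|_1$. It has a zero of order at least two at $0$, because $m_1=2S(1)/T^2=0$. It also vanishes at $s_i=4/i^2$ for $3\le i\le N$.

For $0<s<s_i$, the Blaschke factor $(s_i-s)/(1-ss_i)$ is at most $s_i$. Dividing by the Blaschke product and applying the maximum principle gives, for $l>N$,

$$|G_S(l^{-2})|\le4\|S\|_1\cdot\frac{16}{l^4}\prod_{i=3}^N\frac4{i^2}=\frac{16}{l^4}\cdot\frac{4^N}{(N!)^2}\|S\|_1.$$

Since $2H-3<-1$, it follows that

$$\sum_{l\in\mathbb Z}|l|\,|\Gamma_S(l)|\le T^K\frac{4^N}{(N!)^2}\|S\|_1.$$

Now impose the further linear condition $\sum_l\Gamma_S(l)=0$. Then $F_S(\lambda)=\frac1{2\pi}\sum_l\Gamma_S(l)(e^{-il\lambda}-1)$, which gives the bound. ∎

### C.2. Proof of Lemma 4.2

Put $J=5T$ and $s_i=(J/(J+i))^2\in[\frac14,1]$ for $0\le i\le J$. Since $|s_i-s_k|\ge|i-k|/(4J)$,

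$$\sum_{i=0}^J\prod_{k\ne i}|s_i-s_k|^{-1}\le\frac{(8J)^J}{J!}\le(8e)^J.\tag{14}$$

By Lagrange interpolation, each coefficient of a polynomial of degree at most $J$ is bounded by $(16e)^J$ times its maximum modulus at these nodes.

Let $\omega$ be the maximum in the statement. Apply (9) to $YS$, with $p=4$ and $D=yYS$. Then $|G_{YS}(s_i/J^2)|\le2\omega$. At each node, the terms $j>J$ of this series contribute at most

$$(16/J^2)^J\|D\|_1\le T^{-10T}\|D\|_1.$$

Interpolating the other terms and dividing by the binomial coefficients, we obtain

$$|m_j|\le K^TT^{2j}\big(\omega+T^{-10T}\|D\|_1\big),\qquad j\le J.$$

By (2), for $j\le4T$,

$$|c_j(D)|=\frac{T^{2j}}{(2j)!}\,\Big|\sum_kD_k\prod_{i<j}\Big(\frac{k^2}{T^2}-\frac{i^2}{T^2}\Big)\Big|\le e^T17^j\max_{i\le j}|m_i|.$$

Since $D$ has degree at most $4T$, this gives $\|D\|_*\le K^T(\omega+T^{-10T}\|D\|_1)$. By (3), $\|D\|_1\le(4T^2)^{4T}\|D\|_*$. For $T\ge T_0$ the last term can be absorbed, so $\|D\|_*\le K^T\omega$.

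Finally, $Y=\sum_{j\ge1}2p_j(T)y^j$, and therefore

$$\|Y\|_*\le2,\qquad\Big\|\frac Y{T^2y}-1\Big\|_*\le\sum_{j\ge2}\frac2{(2j)!}<\frac12.\tag{15}$$

So $\|y/Y\|_*\le2T^{-2}$. Writing $S=(D/y^2)(y/Y)$ gives $\|S\|_*\le2T^2\|D\|_*$. ∎

### C.3. Proof of Lemma 4.3

For $T\le k<2T$, consider $\Lambda_k(\psi)=r_k/r_{k-1}$. By (6),

$$\Lambda_k=\frac{\psi_kw_k}{w_{k-1}}=\sum_{j\ge0}\pi_{k,j}\,\psi_{k+j},\qquad\pi_{k,j}=\frac{h_j\,\psi_k\cdots\psi_{k+j-1}}{w_{k-1}},\qquad\sum_j\pi_{k,j}=1.\tag{16}$$

**(1) Uniform regularity.** On the complex polydisc $\|\psi\|_\infty<a$, each $w_k$ is holomorphic and bounded by $(1-a)^{-2}$. At $\psi^0=\phi_0\mathbf 1$ it equals $h(\phi_0)\ge1$. Cauchy's estimates along complex lines give $|w_k|\ge\frac12$ on a polydisc around $\psi^0$ whose radius depends only on $\phi_0$. There $\Lambda$ is bounded uniformly in $T$. On the polydisc of half that radius, Cauchy's estimates give

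$$\|D\Lambda(\psi)-D\Lambda(\psi^0)\|\le K\|\psi-\psi^0\|_\infty$$

in the operator norm of $\ell^\infty$.

**(2) The derivative at the center.** Let $U$ be the cyclic shift, so that $U^T=I$. By (16), $\Lambda_k-\phi_0=\sum_j\pi_{k,j}(\psi_{k+j}-\phi_0)$. Hence $D\Lambda(\psi^0)=h(\phi_0U)/h(\phi_0)$. At $\psi^0$ we have $h(z)=(1-z^T)/((1-z)(1-\phi_0z))$, so

$$D\Lambda(\psi^0)^{-1}=\frac{(I-\phi_0U)(I-\phi_0^2U)}{(1-\phi_0)(1-\phi_0^2)}.$$

This operator is bounded uniformly in $T$.

**(3) Conclusion.** Choose $\delta_0\le\frac12\min(\phi_0,1-\phi_0)$ so small that the variation in step (1) is at most $\frac12\|D\Lambda(\psi^0)^{-1}\|^{-1}$ on the cube of radius $\delta_0$. Integrating along segments gives

$$\|\psi-\psi'\|_\infty\le K\|\Lambda(\psi)-\Lambda(\psi')\|_\infty .$$

On the real cube, (16) gives $0<\Lambda_k<1$, and (6) gives

$$r_k\ge\tfrac14(\phi_0/2)^T\qquad(T-1\le k<2T).\tag{17}$$

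Hence $|\Lambda_k-\Lambda_k'|\le K^T\|r-r'\|_1$. The bound for $\sigma$ follows from $\sigma^2=r_0/\sum_kh_k^2$. ∎

### C.4. Proof of Lemma 4.4

Let $\omega$ be the maximum in the statement, and let $\eta=\|\theta-\theta'\|_\infty$. The integer $L\ge10T+2$ is chosen in step (2).

**(1) Equal Hurst indices.** Suppose that $H=H'$. The series $S=EE'(r-r')$ has degree less than $3T$. Multiplication by $z^{\pm T}$ shifts the lag by one, so $|\Gamma_{YS}(l)|\le16\omega$ for $5T\le l\le10T$. Lemma 4.2 gives $\|S\|_*\le K^T\omega$.

We have $E'=(1-C')^2-C'Y$ and $0<C'\le a^T$. By (15), $\|1/E'\|_*\le2$ for large $T$. Therefore

$$|c_j(E(r-r'))|\le\omega_1:=K^TT^{4T}\omega\qquad(j<2T).$$

Now decompose

$$E(r-r')=B-\tau r',\qquad B=R-\frac C{C'}R',\qquad\tau=E-\frac C{C'}E'.$$

Here $B$ has degree at most $2T-2$, and $\tau$ is a constant. All coefficients of $r'$ are positive, so (17) gives $c_{2T-1}(r')\ge r'_{2T-1}\ge K^{-T}$. Taking $j=2T-1$ yields $|\tau|\le K^T\omega_1$.

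All $c_j(r')$ are nonnegative, and $r'(a^{-1/2})\le K^T$. Evaluating $\sum_jc_j(r')y^j$ at $z=a^{-1/2}$ shows that $c_j(r')\le K^T$ for $j<2T$. So $|c_j(B)|\le K^T\omega_1$ for all $j$, and (3) gives $\|B\|_1\le K^T\omega_1$.

Since $\|1/E\|_1\le(1-a)^{-2}$, we get $\|r-r'\|_1\le K^T\omega_1$. By Lemma 4.3, $\eta\le K^TT^{4T}\omega$.

**(2) The Hurst index.** In general, put $\nu=H'-H$. Apply (9) with $p=4$ to $S=YEE'r$ with index $H$, and to $S'=YEE'r'$ with index $H'$.

The expansion $D(e^{x/T})=\sum_jm_jx^{2j}/(2j)!$ starts with $T^{-2}E(1)E'(1)r(1)x^4$. By Lemma 2.1, $m_1=0$ and $m_2\ge1/K$. With $t=l^{-2}$, we can therefore write

$$\Gamma_S(l)=t^{2-H}g(t),\qquad g(t)=\tfrac12T^{2H}\sum_{j\ge2}\binom{2H}{2j}m_jt^{j-2},\qquad|g(0)|\ge1/K.$$

Define $g'$ in the same way from $S'$ and $H'$.

On $|t|\le\frac1{32}$ we have $|g|\le T^K$ and $|g-g'|\le T^K\eta$. The second bound uses $\|S-S'\|_1\le T^K\eta$ and $|\partial_H\binom{2H}{2j}|\le K$. So there is an integer $q\le T^K$, independent of $\theta$ and $\theta'$, such that with $t_*=(qJ)^{-2}$ and $J=5T$,

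$$|g|\ge1/K\quad\text{and}\quad|g'/g-1|\le T^K\eta\qquad\text{on }|t|\le Tt_*.$$

Take $L=2qJ+2$. The lags $l=q(J+i)$ correspond to $t=t_*s_i$, with the nodes $s_i$ of C.2. At these lags $|t^{2-H}g-t^{2-H'}g'|\le16\omega$, and so

$$\big|(t_*s_i)^\nu-(g'/g)(t_*s_i)\big|\le T^K\omega\qquad(0\le i\le J).\tag{18}$$

Take divided differences of order $J$ in the variable $s$.

- By (14), the divided difference of the expression inside the modulus in (18) is at most $K^T\omega$ in modulus.
- By Cauchy's formula on $|s|=T$, that of $(g'/g)(t_*s)$ is at most $T^K\eta(T-1)^{-J}$ in modulus.
- That of $(t_*s)^\nu$ equals $t_*^\nu\binom\nu J\zeta^{\nu-J}$ for some $\zeta\in[\frac14,1]$. Since $|\binom\nu J|\ge|\nu|(1-|\nu|)J^{-2}$, its modulus is at least $T^{-K}|\nu|$.

Together these give

$$|\nu|\le K^T\big(\omega+T^{-5T}\eta\big).$$

**(3) Conclusion.** The derivative $\partial_H\rho(k)$ is bounded uniformly in $k$ on the convex hull of $\mathcal H$. So replacing $H'$ by $H$ in $\theta'$ changes each $\gamma^V_{\theta'}(l)$ by at most $T^K|\nu|$. Step (1) now gives

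$$\eta\le|\nu|+K^TT^{4T}\big(\omega+T^K|\nu|\big)\le K^TT^{4T}\omega+K^TT^{-T}\eta.$$

For $T\ge T_0$, the last term can be absorbed. ∎

### C.5. Proof of Theorem 4.5

**(1) Lower bound.** Take $N=T-5$ in Lemma 4.1, and let $0<\eta\le\delta$. On the sphere $\|v\|_\infty=\eta$ in $\mathbb R^T$, consider the continuous map

$$v\longmapsto\big(C(\phi^0+v),\ R(\phi^0+v)\bmod\mathcal P_N\big).$$

Its target has dimension at most $N+4=T-1$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm v$.

The points $\phi_\pm=\phi^0\pm v$ are at distance $2\eta$. They have the same $C$, and $R_+-R_-$ belongs to $\mathcal P_N$ with $\|R_+-R_-\|_1\le T^K\eta$. By (7), (8) and Lemma 4.1,

$$|f_+-f_-|\le\kappa f_-,\qquad\kappa=K_1^T\,T^{-2T}\eta,$$

for a constant $K_1$. Choose

$$\eta^2=\min\big(\delta^2,\ K_1^{-2T}T^{4T}/(4n)\big),$$

so that $n\kappa^2\le\frac14$.

The covariance matrices of $Z_1,\dots,Z_n$ satisfy $(1-\kappa)\Sigma_-\preceq\Sigma_+\preceq(1+\kappa)\Sigma_-$. Since $x-1-\log x\le(x-1)^2$ for $|x-1|\le\frac12$, the Kullback–Leibler divergence between the two laws is at most $n\kappa^2/2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

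The events $\{\|\hat\phi-\phi_\pm\|_\infty<\eta\}$ are disjoint. So, under one of the two laws, the error is at least $\eta$ with probability at least $\frac38$. This proves (i).

**(2) Upper bound.** If $n<2L+2$, the bound holds because $\Theta_\delta$ has bounded diameter. Suppose that $n\ge2L+2$. By (8), the spectral density $|1-e^{i\lambda}|^2f$ of $V$ is at most $T^K$. The estimator $\hat\gamma(l)$ is unbiased, and the formulas of Isserlis and Parseval give

$$\operatorname{Var}\hat\gamma(l)\le\frac2{n-1-l}\sum_k\gamma_\theta^V(k)^2\le\frac{T^K}n.$$

Since $L\le T^K$, it follows that $\mathbb E\max_{l\le L}|\hat\gamma(l)-\gamma^V_\theta(l)|^2\le T^K/n$. By the definition of $\tilde\theta_n$,

$$\max_{l\le L}|\gamma^V_{\tilde\theta_n}(l)-\gamma^V_\theta(l)|\le2\max_{l\le L}|\hat\gamma(l)-\gamma^V_\theta(l)|.$$

Lemma 4.4 proves (ii).

The final assertion follows because $T\log T\sim c\log n$ when $T\sim c\log n/\log\log n$, and both bounds are nondecreasing in $T$ for large $T$. ∎

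### C.6. Proof of Theorem 4.6

**(1) Upper bounds.** Let $v$ be a unit direction, and let $g$ be the derivative of $\sigma h$ in this direction. On the unit circle $\dot r=2\operatorname{Re}(g\bar h)$. The Cauchy–Schwarz inequality gives $\dot f^2\le4f\,F_{g(z)g(1/z)}$. By (8),

$$(\dot f/f)^2\le T^K\max(1,|\lambda|^{2H-1}),$$

which is integrable. So $\mu_1\le T^K$, and this settles $k\le6$.

For $k\ge7$, take $N=k-5$. The conditions $\dot C=0$ and $\dot R\in\mathcal P_N$ define a subspace of codimension at most $k-1$. For unit vectors in it, (7), (8) and Lemma 4.1 give $|\dot f/f|\le T^K4^N(N!)^{-2}$. The Courant–Fischer theorem proves the first inequality of (i). The second follows from $T^k/k!\le e^T$.

**(2) A matrix lower bound.** We have $F_{YS_v}=-|1-e^{i\lambda}|^2|1-Ce^{i\lambda}|^4\dot f$ and $|1-e^{i\lambda}|^2f\le T^K$. So, for every $l$,

$$|\Gamma_{YS_v}(l)|\le T^K\int_{-\pi}^\pi|\dot f/f|\,d\lambda\le T^K(v^\top\mathcal Jv)^{1/2}.$$

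Applying Lemma 4.2 to $S_v$ gives

$$\mathcal J\succeq K^{-T}M^\top\operatorname{diag}\big(1,T^{-4},\dots,T^{-4T}\big)M.\tag{19}$$

With Lemma 3.4, this proves (ii).

**(3) Random coefficients.** If $\xi$ is uniform on an interval of length $2\delta$, then $\mathbb E\log|\xi-\zeta|\ge\log(\delta/e)$ for every $\zeta\in\mathbb C$.

By Lemma 3.4, $\det M$ is a nonzero integer polynomial of degree at most $4(T+1)$ in each variable. Factor it in one variable, integrate over that variable, and repeat with the leading coefficient. After $T$ steps a nonzero integer remains. Hence

$$\mathbb E\log|\det M|\ge-4T(T+1)\log(e/\delta).$$

Put $d_k=\log\mu_k+4k\log T$. Taking determinants in (19) gives $\mathbb E\sum_kd_k\ge-KT^2$. By (i), every $d_k$ is at most $KT$. Since $|d_k|=2\max(d_k,0)-d_k$, we obtain $\mathbb E\sum_k|d_k|\le KT^2$.

Finally, fix $0<\varepsilon<1-x$, and suppose that $\log\mu_{\lceil xT\rceil}\le-4(x+2\varepsilon)T\log T$. Since the eigenvalues decrease, $|d_k|\ge4\varepsilon T\log T$ for all $\lceil xT\rceil\le k\le(x+\varepsilon)T$. By Markov's inequality, this event has probability $O(\varepsilon^{-2}/\log T)$. The bound in the other direction is (i), and the limit follows. ∎
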